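# Beyond the Average: Distributional Effects under Interference with Low-Order Outcome Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-order interaction model lets a Bernoulli experiment on a network estimate the average outcome under global treatment, even when no unit has a fully treated neighborhood. Many decisions, however, depend on more than an average. This raises a question: does the model also reveal the *distribution* of outcomes under global treatment? We answer it by finding the minimax Wasserstein risk, including its constant. On every network whose in-degrees grow faster than $\log n$ and whose maximum degree is $n^{o(1)}$, the risk is asymptotic to
$$\frac{\pi}{2}\cdot\frac{\beta\log(\bar d/\log n)}{\log n},$$
where $\beta$ is the interaction order and $\bar d$ is the geometric mean in-degree. A closed-form estimator attains it. At logarithmic degrees the rate changes abruptly from polynomial to logarithmic. At polynomial degrees, only polynomial transformations of the outcome have estimable means. We further show that when spillovers are additive and individually small, the distribution of unit-level spillover effects can be estimated with the same risk. Pairwise interactions already make that distribution unidentified.

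## 1. Introduction

Randomized experiments are often run to decide whether a treatment should be given to everyone. The decision can turn on the lower tail of the outcomes, on a concave measure of welfare, or on how many people would be made worse off (Heckman et al., 1997). Without interference, the distribution of treated outcomes is easy to estimate, because the treated units are a random sample from it.

Under interference this is no longer so. A unit displays its outcome under global treatment only if its whole neighborhood is treated. In a Bernoulli experiment that event has exponentially small probability, so inverse probability weighting (Aronow and Samii, 2017) breaks down at degrees of order $\log n$.

For averages, the low-order interaction model of Cortez-Rodriguez et al. (2023) removes this obstacle. Each outcome is a polynomial of degree at most $\beta$ in the treatments of the neighbors, and the SNIPE estimator of the total treatment effect has variance polynomial in the degree. Wang and Li (2025) add covariate adjustment and a variance estimator. To construct the latter, they observe that a product of two outcomes obeys the same model with twice the order, and they treat it as a pseudo-outcome.

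This observation suggests a different use. The power $Y_i^k$ has order $k\beta$, so every moment of the outcomes under global treatment has an unbiased estimator. In this paper, we ask how much of the distribution can be recovered in this way, and whether any other method can recover more.

### 1.1 Overview of results

We first consider the mean of $\phi(Y_i(\mathbf 1))$ for an arbitrary continuous $\phi$. On every network, we bound its minimax risk above and below by errors of polynomial approximation to $\phi$ (Theorem 1). The bounds show that a unit with $d_i$ neighbors supplies about
$$\kappa_i=\frac{\log n}{\beta\log(d_i/\log n)}\tag{1}$$
moments and, in the worst case, nothing more. For the whole distribution, the minimax Wasserstein risk is $(\pi/2+o(1))\rho_n$ (Theorem 2), where
$$\rho_n=\frac1n\sum_{i=1}^n\frac1{\kappa_i}=\frac{\beta\log(\bar d/\log n)}{\log n},\qquad \bar d=\Big(\prod_{i=1}^n d_i\Big)^{1/n}.\tag{2}$$
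Together with Corollary 1 and Theorem 3, this covers all $d$-regular networks with a common treatment probability $q$.

| Degree | Minimax Wasserstein risk |
|---|---|
| $nq^d\ge1$ | $(nq^d)^{-1/2}$, up to powers of $d$ |
| $nq^d\le 1$ and $d=O(\log n)$ | of order $1/\log n$ |
| $d/\log n\to\infty$ and $d=n^{o(1)}$ | $(\pi/2+o(1))\rho_n$ |
| $d\ge n^{\gamma}$ for a fixed $\gamma>0$ | bounded away from zero |

We then turn to unit-level spillover effects. For $\beta=1$, their distribution has minimax risk of order $\rho_n+\delta$, where $\delta$ bounds the Euclidean norm of each unit's spillover coefficients. The constant is again $\pi/2$ when $\delta=o(\rho_n)$ (Theorem 4). For $\beta\ge2$ this distribution is not identified (Proposition 1).

### 1.2 Problem setup

There are $n$ units with independent treatments $Z_i\sim\text{Bernoulli}(p_i)$. The $p_i$ are known and lie in $[p,1-p]$ for a fixed $p\in(0,1/2]$. A known directed network gives each unit an in-neighborhood $\mathcal N_i\ni i$ of size $d_i$, and $d$ denotes the largest in- or out-degree. The potential outcomes $Y_i(\boldsymbol z)$ are fixed. We observe $\boldsymbol Z$ and $Y_i=Y_i(\boldsymbol Z)$.

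Our estimands are
$$F(x)=\frac1n\sum_{i=1}^n\mathbb 1\{Y_i(\mathbf 1)\le x\},\qquad \mu(\phi)=\frac1n\sum_{i=1}^n\phi(Y_i(\mathbf 1)).$$
Outcomes are scaled so that $Y_i(\mathbf 1)\in[-1,1]$, and the loss for $F$ is $\|\hat F-F\|_1=\int_{-1}^1|\hat F-F|$. If $\hat F$ is a distribution function, this is the Wasserstein-1 distance, which equals the $L^1$ distance between the quantile functions. Clipping and monotone rearrangement turn any $\hat F$ into a distribution function without increasing the loss (Chernozhukov et al., 2009).

We write $\|\phi\|_\infty$ for the supremum norm on $[-1,1]$, and $\mathcal E_K(\phi)$ for the distance in this norm from $\phi$ to the polynomials of degree less than $K$. The Chebyshev polynomials are defined by $T_k(\cos\theta)=\cos k\theta$.

### 1.3 Related work

Work on additive and low-order interference has concentrated on averages (Yu et al., 2022; Cortez-Rodriguez et al., 2023; Lu et al., 2024; Wang and Li, 2025). The same is true of recent minimax theory for network experiments (Kandiros et al., 2026; Karwa and Airoldi, 2026).

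Quantile effects under interference are studied by Jin et al. (2026) and Wang et al. (2026). The latter paper is design-based, as this one is, and requires the exposures being compared to have probabilities bounded away from zero. In our main regime, with probability tending to one, no unit receives the exposure of interest. We know of no earlier consistency result or minimax bound for $F$ in that regime.

For $\beta=1$, the model resembles a regression with random coefficients. Beran and Hall (1992) recover coefficient distributions from moments. Gaillac and Gautier (2022) obtain minimax rates, including logarithmic ones, for a fixed number of continuous regressors with limited variation. Masten (2018) shows that a quadratic term can prevent identification. Here the regressors are binary, their number grows, they are shared between units, and the coefficients are fixed.

Our methods draw on two established ideas. The first is to pair polynomial approximation with moment-matched priors (Lepski et al., 1999), which gave Cai and Low (2011) a sharp constant in a Gaussian model. The second is to recover a distribution from its moments in Wasserstein distance (Kong and Valiant, 2017; Rigollet and Weed, 2019; Musco et al., 2024). The number $\pi/2$ comes from approximation theory (Favard, 1937; Akhiezer and Krein, 1937; Nikolsky, 1946). What is new is the determination of how many moments a network experiment reveals, together with its consequences.

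## 2. Estimating Distributions under Low-Order Outcome Interactions

### 2.1 The model and polynomial pseudo-outcomes

**Assumption 1 (Low-order interactions).** For a fixed integer $\beta\ge1$,
$$Y_i(\boldsymbol z)=\sum_{\mathcal S\subseteq\mathcal N_i,\ |\mathcal S|\le\beta}\alpha_{i,\mathcal S}\prod_{j\in\mathcal S}z_j .$$

A small example shows that the distribution is harder to extrapolate than the mean.

**Example 1 (Toy example).** Take two mutually connected units. In one population the outcomes are $0$ and $(z_1+z_2)/2$. In another they are $z_1/2$ and $z_2/2$. Both are additive and have the same total treatment effect. Their outcome distributions agree at every $\boldsymbol z\ne\mathbf 1$. At $\boldsymbol z=\mathbf 1$, the outcomes are $\{0,1\}$ in the first and $\{1/2,1/2\}$ in the second.

Define
$$\xi_j=\frac{Z_j-p_j}{p_j(1-p_j)},\qquad \omega_i^{(\ell)}=\sum_{\mathcal S\subseteq\mathcal N_i,\ |\mathcal S|\le\ell}\ \prod_{j\in\mathcal S}(1-p_j)\xi_j .$$
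This is the part of the order-$\ell$ SNIPE weight that targets global treatment. It has the following standard properties.

**Lemma 1 (Weights and variances).**

(a) If $f$ is a polynomial of degree at most $\ell$ in $\boldsymbol z_{\mathcal N_i}$, then $\mathbb E[\omega_i^{(\ell)}f(\boldsymbol Z)]=f(\mathbf 1)$.

(b) We have $\mathbb E[(\omega_i^{(\ell)})^2]\le A_i(\ell):=\sum_{k\le\ell}\binom{d_i}{k}(2/p)^k$. For $\ell\ge1$, $A_i(\ell)\le\{e(1+2d_i/(p\ell))\}^{\ell}$.

(c) If each $f_i$ depends only on $\boldsymbol Z_{\mathcal N_i}$, then $\mathrm{Var}(\sum_if_i)\le d\sum_i\mathbb E f_i^2$.

If $P$ has degree less than $K$, the pseudo-outcome $P(Y_i(\boldsymbol z))$ has order at most $(K-1)\beta$. This leads to our first estimator. Fix positive integers $K_1,\dots,K_n$ and put $\ell_i=(K_i-1)\beta$.

**Estimator 1 (Transformed outcomes).** Let $P_i$ be the best uniform approximation to $\phi$ of degree less than $K_i$, and set
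$$\hat\mu(\phi)=\frac1n\sum_{i=1}^n\omega_i^{(\ell_i)}P_i(Y_i).$$

### 2.2 An estimator of the distribution function

To estimate $F$, we need a polynomial in $y$ that can replace $\mathbb 1\{y\le x\}$. For $x=\cos\theta$ with $\theta\in[0,\pi]$, let
$$\Psi_K(x,y)=1-\frac\theta\pi-\frac1K\sum_{k=1}^{K-1}\cot\Big(\frac{k\pi}{2K}\Big)\sin(k\theta)\,T_k(y).$$

**Lemma 2 (Approximation of the indicator).** For every $y\in[-1,1]$,
$$\int_{-1}^1\big|\Psi_K(x,y)-\mathbb 1\{y\le x\}\big|\,dx\le\frac{\pi}{2K}.$$

**Estimator 2 (Outcome distribution).**
$$\hat F(x)=\frac1n\sum_{i=1}^n\omega_i^{(\ell_i)}\,\Psi_{K_i}(x,Y_i).$$

## 3. The Distribution of Individual Spillover Effects

Let $s_i$ be the change in unit $i$'s outcome when all other units move from control to treatment while $i$ stays treated. Let $G$ be the empirical distribution function of the $s_i$. Since $s_i$ compares two assignments, $G$ is not determined by the outcome distributions at those assignments.

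Suppose $\beta=1$, so that $s_i=\sum_{j\in\mathcal N_i\setminus\{i\}}\alpha_{i,\{j\}}$. For a set $\mathcal S$ of $k$ distinct neighbors, $Y_i^k\prod_{j\in\mathcal S}\xi_j$ is unbiased for $k!\prod_{j\in\mathcal S}\alpha_{i,\{j\}}$. Summing over $\mathcal S$ recovers $s_i^k$, except for the terms with a repeated index. For a polynomial $P(y)=\sum_kc_ky^k$, we therefore define
$$\Lambda_i(P)=\sum_kc_k\,Y_i^k\sum_{\mathcal S\subseteq\mathcal N_i\setminus\{i\},\ |\mathcal S|=k}\ \prod_{j\in\mathcal S}\xi_j .$$
The omitted terms are small when no single neighbor matters much.

**Lemma 3 (Bias of $\Lambda_i$).** If $\beta=1$ and $\sum_{j\ne i}\alpha_{i,\{j\}}^2\le\delta^2$, then
$$|\mathbb E\Lambda_i(P)-P(s_i)|\le\sqrt e\,\sum_{r\ge2}\delta^r\,|P^{(r)}(s_i)|.$$

For example, $P(y)=y^2$ estimates the second moment of $G$ with error $O(\delta^2+\sqrt{d^3/n})$ when outcomes are bounded. For the whole distribution, we apply $\Lambda_i$ to $\Psi_K$ on a slightly larger interval.

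**Estimator 3 (Spillover distribution).** For a fixed $a\in(1,2]$,
$$\hat G(x)=\frac1n\sum_{i=1}^n\Lambda_i\big(\Psi_{K_i}(x/a,\ \cdot/a)\big),\qquad |x|\le a .$$

## 4. Large Sample Properties

### 4.1 Assumptions

**Assumption 2 (Boundedness).** For all $i$, $|Y_i(\mathbf 1)|\le1$ and $\sum_{\mathcal S}|\alpha_{i,\mathcal S}|\le B$, where $B\ge2(2/p)^\beta$ is a fixed constant.

The coefficient bound is the one used by Wang and Li (2025). We take $B$ large so that the least favorable populations fit in the class. For a smaller $B\ge1$, rescaling them changes our lower bounds for $F$ by only a constant factor.

For a given network and design, define
$$R_n=\inf_{\hat F}\sup\mathbb E\|\hat F-F\|_1,\qquad R_n(\phi)=\inf_{\hat\mu}\sup\mathbb E|\hat\mu-\mu(\phi)|.$$
The infima are over all estimators. The suprema are over all populations satisfying Assumptions 1 and 2.

**Assumption 3 (Growing degrees).** $\min_id_i/\log n\to\infty$ and $d=n^{o(1)}$.

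The degrees may be very unequal, and nothing else is assumed about the network.

### 4.2 Finite-sample bounds

**Theorem 1 (Risk and polynomial approximation).** There is a constant $C=C(\beta,p,B)$ with the following property. For any network and positive integers $K_1,\dots,K_n$, put
$$V_n=\sqrt{\frac dn}\,\max_i\Big\{C\Big(1+\frac{d_i}{K_i}\Big)\Big\}^{K_i\beta/2},\qquad H_n=\Big\{\sum_{i=1}^n\Big(\frac{CK_i}{d_i}\Big)^{K_i\beta}\Big\}^{1/2}.$$

(a) For every continuous $\phi$,
$$\frac1n\sum_{i=1}^n(1-2^{-K_i})\,\mathcal E_{K_i}(\phi)-\|\phi\|_\infty H_n\ \le\ R_n(\phi)\ \le\ \frac1n\sum_{i=1}^n\mathcal E_{K_i}(\phi)+\|\phi\|_\infty V_n .$$
Estimator 1 satisfies the upper bound.

(b) The worst-case risk of Estimator 2 is at most $\frac{\pi}{2n}\sum_iK_i^{-1}+V_n$.

The two remainders are nearly reciprocal. Moments become undetectable by any method at about the order where their pseudo-outcome estimators become too noisy.

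**Corollary 1 (Only polynomials survive at polynomial degrees).** Fix $k\ge1$ and a continuous $\phi$.

(a) If $\phi$ is a polynomial of degree at most $k$, then $R_n(\phi)=O(\sqrt{d^{k\beta+1}/n})$.

(b) If $\phi$ is not a polynomial of degree less than $k$ and $\sum_id_i^{-k\beta}\to0$, then $\liminf R_n(\phi)>0$. On disjoint cliques of size $d$, it suffices that $d^{k\beta+1}/n\to\infty$.

Taking $\phi(y)=|y|$ and using Theorem 1(b), we find that on regular networks $R_n\to0$ if and only if $d=n^{o(1)}$.

### 4.3 The exact minimax risk

Recall $\kappa_i$ and $\rho_n$ from (1) and (2). For $\epsilon\in(0,1)$, let $K_i^\pm=\lceil(1\pm\epsilon)\kappa_i\rceil$.

**Theorem 2 (Sharp asymptotics).** Under Assumption 3:

(a) $R_n=(\pi/2+o(1))\rho_n$. Estimator 2 attains this risk with $K_i=K_i^-$ and $\epsilon\to0$ sufficiently slowly.

(b) For every continuous $\phi$, every fixed $\epsilon$, and all large $n$,
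$$\frac{1-o(1)}n\sum_{i=1}^n\mathcal E_{K_i^+}(\phi)-n^{-\epsilon/3}\ \le\ R_n(\phi)\ \le\ \frac1n\sum_{i=1}^n\mathcal E_{K_i^-}(\phi)+n^{-\epsilon/3}.$$

To first order, the network enters $R_n$ only through $\bar d$. The treatment probabilities and $B$ do not enter at all.

Part (b) turns classical approximation results into minimax risks. Since $K\mathcal E_K(|\cdot|)\to0.2801\ldots$ (Bernstein's constant; see Cai and Low, 2011), we get $R_n(|\cdot|)\sim0.2801\ldots\times\rho_n$. For $\phi(y)=\log(2+y)$, the Chebyshev coefficients have magnitudes $2(2-\sqrt3)^k/k$. On a regular network the risk is therefore $(2-\sqrt3)^{(1+o(1))/\rho_n}$. Thus, if the model holds in levels, the mean log outcome cannot be estimated at any polynomial rate.

**Corollary 2 (Covariates and quantile effects).** Under Assumption 3:

(a) Let $\beta\ge2$, and suppose that $Y_i(\mathbf 0)$ is observed as a covariate for every unit. The minimax risk for $F$ is still at least $(1-1/\beta)(\pi/2+o(1))\rho_n$.

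(b) Let $F_0$ be the distribution function of the $Y_i(\mathbf 0)$. For every $\beta$, the quantile treatment effect curve $F^{-1}-F_0^{-1}$ has minimax $L^1(0,1)$ risk of order $\rho_n$.

### 4.4 Sparse networks

**Theorem 3 (Phase transition).** Suppose that all in- and out-degrees equal $d\le C_1\log n$ and that all $p_i=q$. There are $c,C>0$, depending only on $(\beta,p,B,C_1)$, such that
$$\frac cd\min\Big\{1,\frac1{\sqrt{nq^d}}\Big\}\ \le\ R_n\ \le\ C\min\Big\{\frac1{\log n},\sqrt{\frac d{nq^d}}\Big\}.$$

The transition occurs at $d=\log n/\log(1/q)$. Below it, inverse probability weighting is optimal up to powers of $d$, so the low-order model adds little. Above it, the model is what makes consistency possible. Without the model, the populations $Y_i\equiv0$ and $Y_i=\prod_{j\in\mathcal N_i}z_j$ cannot be distinguished when $nq^d\to0$.

### 4.5 Individual spillover effects

Let $R_n^{\rm sp}(\delta)$ be the minimax risk for $G$ over populations with $\beta=1$ that satisfy, for every $i$,
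$$|s_i|\le1,\qquad \sum_{\mathcal S}|\alpha_{i,\mathcal S}|\le B,\qquad \sum_{j\ne i}\alpha_{i,\{j\}}^2\le\delta^2 .$$
Direct effects need not be small. Spillover coefficients may differ in sign and size across neighbors.

**Theorem 4 (Additive spillovers).** Suppose Assumption 3 holds and $\max_i(d_i-1)^{-1/2}\le\delta\le1$. For every $\eta>0$ there is $C_\eta$ such that, for all large $n$,
$$\max\Big\{\Big(\frac\pi2-\eta\Big)\rho_n,\ \frac\delta2\Big\}\le R_n^{\rm sp}(\delta)\le\Big(\frac\pi2+\eta\Big)\rho_n+C_\eta\delta .$$
Estimator 3, suitably tuned, satisfies the upper bound.

If spillover coefficients are $O(1/d_i)$ and $d_i\ge\log^2n$, we may take $\delta=o(\rho_n)$. The distribution of individual spillover effects then has the same asymptotic risk as the distribution of outcomes. If $G$ converges to a law with no atom at zero, the share of units harmed by spillovers is consistently estimable. Additivity is essential here.

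**Proposition 1 (Interactions prevent identification).** Let $\beta\ge2$ and $\min_id_i\ge2$. There are two priors on populations, with coefficient sums at most $2$ and $|s_i|\le1$, such that:

- each other unit's treatment changes $Y_i$ by at most $2/(d_i-1)$;
- the observed data have exactly the same law under both priors;
- under the first, every $s_i\ge1/8$, while under the second, the expected share of negative $s_i$ exceeds $1/4$.

## 5. Discussion

Polynomial pseudo-outcomes determine the worst-case distributional information in a Bernoulli experiment under the low-order model. They extend consistent estimation from logarithmic degrees to all degrees $n^{o(1)}$, but at a logarithmic rate. In practice, a few moments are a more realistic target than a quantile curve. Our choice of $K_i$ is asymptotic, and we have not studied it numerically.

Some questions remain. We have not determined the constant when $d\asymp\log n$, the power of $d$ below the transition, or the constants in Corollary 2. The bounds involving $\rho_n$ also depend on independent assignment. Designs that often treat whole neighborhoods can avoid them, so the choice of design may matter much more for quantiles than for means.

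## A. Proofs of Theorems and Propositions

Constants $C$ may change from line to line. We use four standard facts.

**(F1)** Suppose a target is bounded in absolute value by $M$, its means under two priors differ by $\Delta$, and the induced laws of the data have total variation distance $\mathrm{TV}$. Then every estimator has Bayes risk at least $\Delta/2-M\cdot\mathrm{TV}$ under one of the priors. Indeed, after clipping to $[-M,M]$, its two means differ by at most $2M\cdot\mathrm{TV}$.

**(F2)** If $\phi$ is 1-Lipschitz, then $\mu(\phi)=\phi(1)-\int_{-1}^1\phi'F$. An estimator of $F$ thus gives an estimator of $\mu(\phi)$ with no larger loss, so $R_n\ge R_n(\phi)$. The same applies to $G$.

**(F3)** For continuous $\phi$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of every order less than $K$ and $\int\phi\,d(\nu_1-\nu_0)=2\mathcal E_K(\phi)$. This is the Hahn–Banach duality used by Lepski et al. (1999).

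**(F4)** The squared Hellinger distance $\mathsf h^2=\int(\sqrt{f_1}-\sqrt{f_0})^2$ is at most $2$, is subadditive over products, and satisfies $\mathrm{TV}\le\mathsf h$.

### A.1 Proof of Theorem 1

**Upper bounds.** Estimator 1, and Estimator 2 at a fixed $x$, have the form $n^{-1}\sum_i\omega_i^{(\ell_i)}P_i(Y_i)$ with $\deg P_i<K_i$. By Lemma 1(a), the mean is $n^{-1}\sum_iP_i(Y_i(\mathbf 1))$. The bias terms follow from the definition of $\mathcal E_K$ and from Lemma 2.

A polynomial of degree less than $K$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(2B)^K$ on $[-B,B]$, by the extremal property of Chebyshev polynomials. We may take $M_i=2\|\phi\|_\infty$ for Estimator 1. For Estimator 2 we may take $M_i=K_i$, because $0\le K^{-1}\cot(k\pi/2K)\le1$. Since $|Y_i|\le B$, Lemma 1(b,c) bounds the standard deviation by
$$\sqrt{d/n}\,\max_i M_i(2B)^{K_i}A_i(K_i\beta)^{1/2}.$$
This gives the terms in $V_n$, after integrating over $x$ for part (b).

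**Lower bound, step 1: the priors.** Let $\bar z_i$ and $\bar p_i$ be the averages of $z_j$ and $p_j$ over $\mathcal N_i$, and put
$$t_i(\boldsymbol z)=\Big(\frac{\bar z_i-\bar p_i}{1-\bar p_i}\Big)^{\beta}.$$
For $b\in\{0,1\}$, prior $b$ draws the units independently as follows, with $K=K_i$. With probability $2^{-K}$, the function $Y_i(\cdot)$ is a constant drawn uniformly from $[-1,1]$. Otherwise,
$$Y_i(\boldsymbol z)=y_i\,t_i(\boldsymbol z)+U_i\{1-t_i(\boldsymbol z)\}.\tag{3}$$
Here $y_i\sim\nu_b$ is given by (F3). Independently, $U_i$ is the average of $K+1$ independent uniform variables on $[-1/2,1/2]$.

The function (3) has order at most $\beta$ and satisfies $Y_i(\mathbf 1)=y_i$. The sum of absolute coefficients is submultiplicative. It is therefore at most $(2/p)^\beta$ for $t_i$, and at most $\frac12+\frac32(2/p)^\beta\le B$ for $Y_i$. Both priors are supported on the class, and their means of $\mu(\phi)$ differ by
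$$\Delta=\frac2n\sum_i(1-2^{-K_i})\,\mathcal E_{K_i}(\phi).$$

**Step 2: one unit at a fixed assignment.** Fix $i$ and $\boldsymbol z$ with $t=t_i(\boldsymbol z)<1$. Let $f_b$ be the density of (3) when $y_i\sim\nu_b$. By moment matching and Taylor's theorem, the two characteristic functions of $ty_i$ differ at $u$ by at most $2|tu|^K/K!$.

Put $w=(1-t)/(K+1)$. The characteristic function of $(1-t)U_i$ is $\{\sin(wu/2)/(wu/2)\}^{K+1}$. Bound $K$ of these factors by $2/(w|u|)$. The remaining factor is the transform of a uniform density with $L^2$ norm $w^{-1/2}$. Plancherel's identity and $(K+1)^K/K!\le e^K$ give
$$\|f_1-f_0\|_2\le2\Big(\frac{2e|t|}{1-t}\Big)^{K}\sqrt{\frac{K+1}{1-t}}.\tag{4}$$

If $|t|\le1/4$, both $f_b$ are supported in $[-1,1]$. On that interval, the constant component makes both densities of $Y_i(\boldsymbol z)$ at least $2^{-K-1}$. Their squared Hellinger distance is therefore at most $2^{K-1}\|f_1-f_0\|_2^2$. Hence, for an absolute constant $C\ge8$,
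$$\mathsf h_i^2(\boldsymbol z)\le(C|t_i(\boldsymbol z)|)^{2K_i}.\tag{5}$$
If $|t_i(\boldsymbol z)|>1/4$, the right side exceeds $2$. So (5) holds for every $\boldsymbol z$.

**Step 3: averaging over the design.** Hoeffding's inequality gives $\mathbb P(|\bar Z_i-\bar p_i|>x)\le2e^{-2d_ix^2}$. Integrating,
$$\mathbb E|\bar Z_i-\bar p_i|^{2\ell}\le2\,\ell!\,(2d_i)^{-\ell}\le(\ell/d_i)^\ell .$$
The law of $\boldsymbol Z$ is the same under both priors, and the outcomes are independent given $\boldsymbol Z$. Taking $\ell=K_i\beta$ and using $1-\bar p_i\ge p$, (F4) and (5) yield
$$\mathrm{TV}^2\le\sum_i\mathbb E\,\mathsf h_i^2(\boldsymbol Z)\le H_n^2 .$$
Now apply (F1) with $M=\|\phi\|_\infty$. ∎

### A.2 Proof of Theorem 2

Let $u_i=d_i/\log n$. By Assumption 3, both $u_i$ and $\kappa_i$ tend to infinity uniformly in $i$. Since $d_i/K_i^\pm\asymp u_i\log u_i$, for any fixed $c>0$ we have, uniformly in $i$,
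$$K_i^\pm\beta\log(c\,d_i/K_i^\pm)=(1\pm\epsilon+o(1))\log n .$$
Using $d=n^{o(1)}$, we get $V_n\le n^{-\epsilon/2+o(1)}$ for $K_i=K_i^-$. Likewise, $H_n\le n^{-\epsilon/2+o(1)}$ for $K_i=K_i^+$. Part (b) follows from Theorem 1(a).

These remainders are $o(\rho_n)$, since $\rho_n\ge1/\log n$ for large $n$. Theorem 1(b) then bounds the risk of Estimator 2 by $\{\pi/(2-2\epsilon)+o(1)\}\rho_n$.

For the lower bound, unequal degrees require a single function that is hard to approximate at all large orders.

**Lemma 4.** For every $\epsilon\in(0,1)$ there is a 1-Lipschitz $\phi:\mathbb R\to[0,1]$, vanishing outside $(-1,1)$, with
$$\liminf_{K\to\infty}K\mathcal E_K(\phi)\ge\frac{\pi}{2(1+\epsilon)^2}.$$

For this $\phi$, (F2) and part (b) give $R_n\ge\{\frac\pi2(1+\epsilon)^{-3}-o(1)\}\rho_n$. Letting $\epsilon\to0$ proves (a). ∎

### A.3 Proofs of Corollaries 1 and 2

**Corollary 1.** For (a), apply Lemma 1 to the unbiased estimator $n^{-1}\sum_i\omega_i^{(k\beta)}\phi(Y_i)$. For (b), take $K_i=k$ in Theorem 1(a). Then $\mathcal E_k(\phi)>0$ and $H_n\to0$. On disjoint cliques, give all units of a clique the same draw in step 1. This leaves $\Delta$ unchanged, and the sum in step 3 has only $n/d$ terms. ∎

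**Corollary 2.** For (a), take any population $Y'$ of order $\beta-1$ satisfying Assumption 2, and set $Y_i(\boldsymbol z)=z_iY_i'(\boldsymbol z)$. This population lies in the class for order $\beta$, has the same $F$, and has $Y_i(\mathbf 0)=0$. Its data are a function of the data from $Y'$. Theorem 2 at order $\beta-1$ gives the bound.

For the upper bound in (b), note that the analysis of Estimator 2 uses the coefficient bound only through $|Y_i|\le B$. We can thus exchange the treatment labels and apply it to $Y_i/B$, which estimates $F_0$ with risk $O(\rho_n)$. For $\beta\ge2$, the lower bound follows from the populations in (a), which have $F_0^{-1}=0$.

For $\beta=1$, use the priors of Section A.2 with $y_i/20$ in place of $y_i$, and the test function $\phi(20y)/20$. The same proof shows that every estimator of $F$ has Bayes risk at least $c\rho_n$ under one of them, for some $c>0$.

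The right side of (4) now gains a factor $20^{-K}$. At $\boldsymbol z=\mathbf 0$ we have $t<0$, so this bound is $O(2^{-K})$. The two laws of $Y_i(\mathbf 0)$ are supported in $[-B,B]$, and hence are $O(2^{-K_i})$ apart in Wasserstein distance. By independence across units, under either prior $F_0$ is within expected distance
$$O\Big(n^{-1/2}+\frac1n\sum_i2^{-K_i}\Big)=o(\rho_n)$$
of one known distribution. Adding the quantile function of that distribution to an estimator of $F^{-1}-F_0^{-1}$ estimates $F^{-1}$ with additional risk $o(\rho_n)$. The lower bound follows. ∎

### A.4 Proof of Theorem 3

**Upper bounds.** The estimator $n^{-1}q^{-d}\sum_i\mathbb 1\{\boldsymbol Z_{\mathcal N_i}=\mathbf 1,\ Y_i\le x\}$ is unbiased for $F(x)$. By Lemma 1(c), its variance is at most $d/(nq^d)$.

For the other bound, take $K_i=\lceil c\log n\rceil$ in Theorem 1(b). Choose $c$ so small that $c\beta\log\{C(1+C_1/c)\}\le1/2$. Then $V_n=O(n^{-1/4}\sqrt{\log n})$.

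**Lower bound.** Put $\eta=\frac{1-q}4\min\{1,(nq^d)^{-1/2}\}$. Under the two priors, draw independent bits $\chi_i$ with mean $(1\pm\eta)/2$. Then draw $(b_{ij})_{j\in\mathcal N_i}$ uniformly among the binary vectors of parity $\chi_i$, and set
$$Y_i(\boldsymbol z)=\frac1d\sum_{j\in\mathcal N_i}b_{ij}z_j .$$
For the 1-Lipschitz function $\phi(y)=\mathrm{dist}(y,\frac2d\mathbb Z)$, we have $\mu(\phi)=(nd)^{-1}\sum_i\chi_i$.

Reveal $\boldsymbol Z$ and all $b_{ij}$ with $Z_j=1$. This determines the data. Let $\mathbb P_\pm$ be the laws of the revealed variables. Unless $\mathcal N_i$ is fully treated, the revealed bits of unit $i$ are uniform and independent of $\chi_i$. The two laws of $\chi_i$ have $\mathsf h^2\le2\eta^2$. Hence
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{2nq^d\eta^2}\le(1-q)/2 .$$

Let $W$ be the share of units whose neighborhood is not fully treated, so that $\mathbb EW\ge1-q$. The two posterior means of $\mu(\phi)$ differ by $\eta W/d$. By Jensen's inequality and the triangle inequality, the two Bayes risks of any estimator sum to at least
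$$\frac\eta d\int W\,d(\mathbb P_+\wedge\mathbb P_-)\ge\frac\eta d\,(\mathbb EW-\mathrm{TV})\ge\frac{\eta(1-q)}{2d}.$$
Conclude by (F2). ∎

### A.5 Proof of Theorem 4

**Bias.** Fix $i$ and write $K=K_i$. For a 1-Lipschitz $\phi$ on $[-a,a]$, let
$$P(y)=\phi(a)-\int_{-a}^a\phi'(x)\Psi_K(x/a,y/a)\,dx .$$
By Lemma 2, $|P-\phi|\le a\pi/(2K)$ on $[-a,a]$. Since $\Lambda_i$ is linear and $\Lambda_i(1)=1$, the $L^1[-a,a]$ bias of the $i$th term of $\hat G$ equals $\sup_\phi|\mathbb E\Lambda_i(P)-\phi(s_i)|$.

To use Lemma 3, we bound the derivatives of $P$. The trigonometric polynomial $Q(\theta)=P(a\cos\theta)$ has degree less than $K$ and lies within $a\pi/(2K)$ of an $a$-Lipschitz function. Taylor's theorem with step $1/K$ and Bernstein's inequality $\sup|Q''|\le K\sup|Q'|$ give
$$\sup|Q'|\le a(1+\pi)+\tfrac12\sup|Q'| .$$
The growth bound for trigonometric polynomials then gives $|Q'(\zeta)|\le2a(1+\pi)e^{K|\mathrm{Im}\,\zeta|}$ for complex $\zeta$.

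On the disk $|v|\le(1+a)/2$, the function $\arccos(v/a)$ is analytic with bounded derivative. So for real $|s|\le1$ and $|v-s|\le(a-1)/2$,
$$|P'(v)|\le C_ae^{C_aK|v-s|}.$$
For $1\le m\le K$, apply Cauchy's estimate on the circle of radius $(a-1)m/(2K)$ around $s$. After enlarging $C_a$,
$$|P^{(m+1)}(s)|\le(C_aK)^m .$$
Higher derivatives vanish. If $C_aK\delta\le1/2$, Lemma 3 now gives $|\mathbb E\Lambda_i(P)-P(s_i)|\le\sqrt e\,\delta$.

We may assume $\delta\le1/(2C_a)$, since otherwise the upper bound is trivial. Take $K_i=\min\{K_i^-,\lfloor1/(2C_a\delta)\rfloor\}$. The integrated bias of $\hat G$ is at most
$$\frac{a\pi}2\Big(\frac{\rho_n}{1-\epsilon}+4C_a\delta\Big)+\sqrt e\,\delta .$$

**Variance.** The absolute coefficients of $T_k$ sum to at most $3^k$, so those of $\Psi_K(x/a,\cdot/a)$ sum to at most $C^K$. By orthogonality, the sum over $|\mathcal S|=k$ in $\Lambda_i$ has second moment at most $\binom{d_i}k(2/p)^k\le A_i(K_i^-)$. Lemma 1 and the calculation in Section A.2 bound the standard deviation of $\hat G(x)$ by $n^{-\epsilon/2+o(1)}$, uniformly in $x$. Choosing $a-1$ and $\epsilon$ small proves the upper bound.

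**The lower bound in $\rho_n$.** Replace (3) by
$$Y_i(\boldsymbol z)=U_i+y_it_i(\boldsymbol z),\qquad t_i(\boldsymbol z)=\frac1{d_i-1}\sum_{j\in\mathcal N_i\setminus\{i\}}(z_j-p_j).$$
Then $s_i=y_i$, and the absolute coefficients sum to at most $5/2\le B$. The squared spillover coefficients sum to at most $1/(d_i-1)\le\delta^2$. Steps 2 and 3 of Section A.1 hold with $1$ in place of $1-t$ and $d_i-1$ in place of $d_i$. Section A.2 then gives $R_n^{\rm sp}(\delta)\ge(\pi/2-o(1))\rho_n$.

**The lower bound in $\delta$.** Choose $j(i)\in\mathcal N_i\setminus\{i\}$ and independent uniform signs $\varepsilon_i$. Compare $Y_i=\delta\varepsilon_i(z_{j(i)}-1/2)$ with $Y_i\equiv\delta\varepsilon_i/2$. The data have the same law, while $|s_i|=\delta$ in the first case and $s_i=0$ in the second. Apply (F1) and (F2) with $\phi=|\cdot|$. ∎

### A.6 Proof of Proposition 1

Let $x$ be the treated share of $\mathcal N_i\setminus\{i\}$, and let the $\Theta_i$ be independent uniform angles. The two priors are
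$$4Y_i=(1+x^2)\cos\Theta_i+\tfrac32x\qquad\text{and}\qquad 4Y_i=(1-x^2)\cos\Theta_i+2x\sin\Theta_i+\tfrac32x .$$
Both have order at most two, coefficient sums at most $2$, and $|\partial Y_i/\partial x|\le2$ on $[0,1]$. Because $(1-x^2)^2+(2x)^2=(1+x^2)^2$, the outcome vectors have the same law at every assignment.

Under the first prior, $4s_i=\frac32+\cos\Theta_i\ge\frac12$. Under the second, $4s_i$ has the law of $\frac32+\sqrt5\cos\Theta_i$. This is negative with probability $\pi^{-1}\arccos\{3/(2\sqrt5)\}>1/4$. In both cases $|s_i|\le1$. ∎

## B. Proofs of Lemmas

### B.1 Proof of Lemma 1

The products $\prod_{j\in\mathcal S}(Z_j-p_j)$ are orthogonal, and $\mathbb E[\xi_j(Z_j-p_j)]=1$. For $f=\prod_{j\in\mathcal S}(z_j-p_j)$ with $\mathcal S\subseteq\mathcal N_i$ and $|\mathcal S|\le\ell$, both sides of (a) equal $\prod_{j\in\mathcal S}(1-p_j)$. Part (a) follows by linearity.

Orthogonality and $\mathbb E\xi_j^2\le2/p$ give the first claim in (b). For the second, put $\lambda=\ell/(\ell+2d_i/p)$. Then $A_i(\ell)\le\lambda^{-\ell}(1+2\lambda/p)^{d_i}\le(e/\lambda)^\ell$.

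For (c), expand each $f_i$ in the orthonormalized products. A nonempty $\mathcal S$ lies in at most $d$ neighborhoods. Apply Cauchy–Schwarz to its coefficient in $\sum_if_i$, and sum over $\mathcal S$. ∎

### B.2 Proof of Lemma 2

We use the theorem of Favard (1937) and Akhiezer and Krein (1937). If $g(\vartheta)=\sum_{k\ge0}a_k\cos k\vartheta$ is 1-Lipschitz, then
$$\sup_\vartheta\Big|g(\vartheta)-a_0-\sum_{k=1}^{K-1}\frac{k\pi}{2K}\cot\Big(\frac{k\pi}{2K}\Big)a_k\cos k\vartheta\Big|\le\frac\pi{2K}.$$
The function $\vartheta\mapsto\mathbb 1\{\cos\vartheta\le\cos\theta\}$ has cosine coefficients $a_0=1-\theta/\pi$ and $a_k=-2\sin(k\theta)/(\pi k)$. The multipliers in the theorem turn it into $\Psi_K(\cos\theta,\cos\vartheta)$.

For measurable $|\psi|\le1$, the function $g(\vartheta)=\int_{-1}^1\psi(x)\mathbb 1\{\cos\vartheta\le x\}\,dx$ is 1-Lipschitz. By Fubini's theorem,
$$\Big|\int_{-1}^1\psi(x)\big[\Psi_K(x,y)-\mathbb 1\{y\le x\}\big]dx\Big|\le\frac\pi{2K}.$$
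Take the supremum over $\psi$. ∎

### B.3 Proof of Lemma 3

Write $\alpha_j=\alpha_{i,\{j\}}$ and $D=d/dy$. Multiplying by $\xi_j$ and averaging over $Z_j$ takes the difference between $z_j=1$ and $z_j=0$. For $|\mathcal S|=k$, the mixed difference of $y^k$ with steps $(\alpha_j)_{j\in\mathcal S}$ is $k!\prod_{j\in\mathcal S}\alpha_j$. Hence
$$\mathbb E\Lambda_i(P)=\Big[\prod_{j\ne i}(1+\alpha_jD)P\Big](0)=[\Gamma(D)P](s_i),\qquad\Gamma(v)=\prod_{j\ne i}(1+\alpha_jv)e^{-\alpha_jv}.$$
The second equality holds because $e^{s_iD}$ translates polynomials by $s_i$.

Write $\Gamma(v)=\sum_r\gamma_rv^r$, so that $\gamma_0=1$ and $\gamma_1=0$. For complex $u$,
$$|(1+u)e^{-u}|^2=(1+2\,\mathrm{Re}\,u+|u|^2)\,e^{-2\,\mathrm{Re}\,u}\le e^{|u|^2}.$$
Thus $|\Gamma(v)|\le e^{\delta^2|v|^2/2}$. Cauchy's estimate on $|v|=1/\delta$ gives $|\gamma_r|\le\sqrt e\,\delta^r$. ∎

### B.4 Proof of Lemma 4

Let $N_l=\lceil(1+\epsilon)^l\rceil$, $x_l=N_l^{-1/4}$, and $I_l=(x_l-N_l^{-1/3},\,x_l+N_l^{-1/3})$. For $l\ge l_0$, these intervals are disjoint and lie in $(-1,1)$. Call $\cos(j\pi/N_l)$, for $0\le j<2N_l$, an even or odd node of level $l$ according to the parity of $j$.

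On $I_l$, let $\phi$ be the distance to the set consisting of the endpoints of $I_l$ and the odd nodes of level $l$. Set $\phi=0$ elsewhere. Then $\phi$ is 1-Lipschitz and takes values in $[0,1]$.

Fix a large $l$. Write $N=N_l$ and $c_j=\cos(j\pi/N)$, and define
$$r=\lfloor(N_l-N_{l-1})/2\rfloor,\qquad w(x)=\{1-(x-x_l)^2/4\}^r .$$
If $\deg P<N_{l-1}$, then $\deg(wP)<N$, so $\sum_{j=0}^{2N-1}(-1)^jw(c_j)P(c_j)=0$. Since $w\ge0$ on $[-1,1]$,
$$\mathcal E_{N_{l-1}}(\phi)\ge\frac{\sum_j(-1)^jw(c_j)\phi(c_j)}{\sum_jw(c_j)} .$$
Taking $P=1$ shows that the even nodes carry exactly half of the total weight.

Some node lies within $\pi/N$ of $x_l$, so the total weight is at least $1/2$. Since $r\asymp N$, the nodes farther than $N^{-1/3}/2$ from $x_l$ have combined weight at most $2N\exp(-rN^{-2/3}/16)=o(1/N)$. The remaining nodes tend to zero, so their spacing is $(1+o(1))\pi/N$. Among them, $\phi$ vanishes at the odd nodes and equals $(1+o(1))\pi/N$ at the even ones. Therefore
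$$\mathcal E_{N_{l-1}}(\phi)\ge(1+o(1))\frac{\pi}{2N_l}.$$
For $N_{l-2}<K\le N_{l-1}$, monotonicity gives $K\mathcal E_K(\phi)\ge(1+o(1))\frac\pi2N_{l-2}/N_l$. The ratio $N_{l-2}/N_l$ tends to $(1+\epsilon)^{-2}$. ∎
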